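\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rlb}{\rho_{\rm lb}}
\newcommand{\clb}{\chi^2_{\rm lb}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Minimum HGR Correlation from Pairwise Marginals:\\ Dimension-Free Tightness of the Additive Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How small can the Hirschfeld-Gebelein-R\'enyi (HGR) correlation between discrete features $\bX=(X_1,\ldots,X_p)$ and a target $Y$ be, once all pairwise marginals are prescribed? For binary $Y$, Farnia, Razaviyayn, Kannan and Tse derived a lower bound from an additive least squares fit. They proved that it is attained if the fit is a valid probability at every point of the feature space, and hence in some neighborhood of the uniform distribution. We show that this condition is not necessary, and that the bound is attained on a region whose size does not depend on $p$. Our main theorem allows correlated features and any finite target alphabet. It gives exact tightness whenever the fit is weaker than an explicit threshold, which depends only on the class probabilities and on two regularity parameters of the feature marginals. For binary targets the threshold on the correlation is optimal within a factor of $6$. For $m$-ary features and a binary target, we also prove tightness on the whole $\ell_1$ ball of radius $1/(1000m)$ around the uniform distribution, for every $p$, and we show that the order $1/m$ is optimal. Deciding tightness in general is NP-hard.
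\end{abstract}

\section{Introduction}
The HGR maximal correlation \cite{hirschfeld,gebelein,renyi} of two random variables is
\[
\rho_m(\bX,Y)\triangleq\sup_{f,g}\E[f(\bX)g(Y)],
\]
where $f(\bX)$ and $g(Y)$ have mean zero and variance one. It vanishes exactly under independence, and it does not change when the alphabets are relabeled. It is therefore well suited to categorical data.

When $\bX=(X_1,\ldots,X_p)$ has many coordinates, data may determine the pairwise marginals of $(\bX,Y)$ but not the joint distribution. Farnia, Razaviyayn, Kannan and Tse \cite{frkt} proposed to select, among the distributions with these marginals, one that minimizes $\rho_m(\bX,Y)$. This parallels the minimum information principle of \cite{gt}. For binary $Y$, they obtained a lower bound $\rlb$ by restricting $f$ to additive functions, and proved that it is attained if and only if some distribution in the class has an additive conditional mean \cite[Theorem 3]{frkt}. They proposed to test this by checking that the additive least squares fit of $Y$ lies in $[0,1]$ at every point of the feature space \cite[Theorem 4]{frkt}. We call this the \emph{pointwise test}. From it they deduced tightness in a neighborhood of the uniform distribution, of unspecified radius \cite[Theorem 5]{frkt}. The same test underlies the efficient R\'enyi classifier of \cite{rft}. The later minimax framework of \cite{ft} obtains tractable problems by fixing the entire distribution of $\bX$, which is a different constraint.

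The pointwise test becomes very restrictive as $p$ grows. For independent fair signs $X_i$ and a balanced target whose correlation with $X_i$ is $a_i$, the test reads $\|a\|_1\le1$, whereas $\rlb=\|a\|_2$. A signal spread evenly over the features passes only if $\rlb\le p^{-1/2}$. This leads to the following question.

\noindent{\bf Question:} Does the additive model solve the minimum HGR correlation problem for signals whose strength does not decay with the number of features?

We show that it does. Section~\ref{sec:criterion} gives an exact criterion for the existence of an additive distribution, for any finite target alphabet. It shows that the necessity part of \cite[Theorem 4]{frkt} does not hold, and that deciding tightness is NP-hard. Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. For a binary target it states that
\[
\rlb\le\tfrac16\sqrt{\delta\alpha\beta}\quad\Longrightarrow\quad\min\rho_m(\bX,Y)=\rlb .
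\]
Here the feature marginals are assumed to be those of a mixture giving weight $\delta$ to a product distribution whose symbol probabilities are at least $\alpha$, and $\beta$ is the odds of the rarer class. The rest of the mixture is arbitrary. The factor $1/6$ cannot be replaced by any constant above $1$. In the same section we prove that the largest radius in \cite[Theorem 5]{frkt} is of order $1/m$ for $m$-ary features, uniformly in $p$.

The idea is to change the distribution of $\bX$, without changing its pairwise marginals, so that it avoids all points where the fit is not a probability. The closest result of this kind is due to Austrin and H{\aa}stad \cite{ah}. Using separation by quadratic polynomials and hypercontractivity, they showed that every sufficiently dense subset of a product space supports a pairwise independent distribution with uniform marginals; see also \cite{bgp} for this duality. With Chebyshev's inequality, their result gives the uniform case of our Lemma~\ref{lem:flat}, with a constant depending on the alphabet. We use the same separation step, and in the Appendix the same hypercontractive estimate. What we add is an interpolation toward an extremal point of the separating polynomial. It handles correlated features and gives the optimal dependence on the parameters.

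\section{Minimum HGR correlation distribution: an exact criterion}
\label{sec:criterion}
Let $\bX$ take values in $\Omega=\mathbb{X}_1\times\cdots\times\mathbb{X}_p$, where each $\mathbb{X}_i$ is finite with at least two symbols. Let $Y$ take $K\ge2$ values, with probabilities $\pi_y>0$. We write $\cC$ for the class of distributions with prescribed marginals for all pairs $(X_i,X_j)$ and $(X_i,Y)$, and assume $\cC\neq\emptyset$. We write $\cC_\bX$ for the set of all distributions on $\Omega$ with the prescribed marginals for the pairs $(X_i,X_j)$, including $i=j$.

A function on $\Omega$ is \emph{additive} if it has the form $\sum_if_i(x_i)$, and \emph{pairwise} if it has the form $\sum_{i,j}q_{ij}(x_i,x_j)$. Let $\cF$ be the space of real additive functions. A product of two additive functions is pairwise, so its expectation is constant on $\cC_\bX$. The normal equations
\begin{equation}\label{eq:normal}
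\E[L_y(\bX)f(\bX)]=\E[\ind(Y=y)f(\bX)]\qquad\text{for all }f\in\cF
\end{equation}
therefore involve only the prescribed marginals. Fix solutions $L_y\in\cF$. We may assume $\sum_yL_y\equiv1$, by defining the last one from the others. Any two solutions agree almost surely under every member of $\cC_\bX$, so the choice will not matter.

For every $P\in\cC$, the function $Tg\triangleq\sum_yg(y)L_y$ is the orthogonal projection of $\E_P[g(Y)\mid\bX]$ onto $\cF$. Hence
\begin{equation}\label{eq:pyth}
\E_P\big[\E_P[g(Y)\mid\bX]^2\big]=\E[(Tg)^2]+\E_P\big[(\E_P[g(Y)\mid\bX]-Tg)^2\big].
\end{equation}
Regard these terms as quadratic forms on the $(K-1)$-dimensional space of mean zero functions in $L^2(\pi)$. The left side has largest eigenvalue $\rho_m^2(\bX,Y)$. Its trace is the $\chi^2$-information $\chi^2(P)=\sum_y\Var(P(y\mid\bX))/\pi_y$. Let $\rlb^2$ be the largest eigenvalue of $\E[(Tg)^2]$, and let
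\[
\clb\triangleq\sum_y\frac{\Var(L_y)}{\pi_y}
\]
be its trace. Both are computed from the marginals by linear algebra, and
\[
\rlb^2\le\clb\le(K-1)\rlb^2 .
\]
By \eqref{eq:pyth}, $\rho_m\ge\rlb$ throughout $\cC$. For $K=2$ this is the bound of \cite{frkt}. We call the bound \emph{tight} if some member of $\cC$ attains it. We call $P$ \emph{additive} if each $P(y\mid\bX)$ is almost surely equal to an additive function.

\begin{thm}\label{thm:criterion}
Let $\cS\triangleq\{\bx\in\Omega: L_y(\bx)\ge0\text{ for all }y\}$. The following are equivalent:
\begin{itemize}
\item[(a)] $\cC$ contains an additive distribution;
\item[(b)] some $R\in\cC_\bX$ is supported on $\cS$;
\item[(c)] some $P\in\cC$ has $\chi^2(P)=\clb$.
\end{itemize}
If $R$ is as in (b), then $P^*(\bx,y)=R(\bx)L_y(\bx)$ belongs to $\cC$ and has $\rho_m=\rlb$. For $K=2$, the three conditions are equivalent to tightness.
\end{thm}
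\begin{proof}
An additive function is its own projection. So $P\in\cC$ is additive if and only if $P(y\mid\bX)=L_y$ almost surely for every $y$. This holds if and only if the last form in \eqref{eq:pyth} vanishes, that is, has trace zero. Thus (a) and (c) are equivalent, and they imply (b) with $R=P_\bX$.

Given (b), $P^*$ is a probability distribution with $\bX$-marginal $R$. Taking $f=\ind(x_i=k)$ in \eqref{eq:normal} shows that it has the prescribed $(X_i,Y)$ marginals. It is additive, so $\rho_m=\rlb$ by \eqref{eq:pyth}. Finally, for $K=2$ we have $\chi^2(P)=\rho_m^2$ and $\clb=\rlb^2$.
\end{proof}

For $K=2$, the equivalence of (a) and tightness is \cite[Theorem 3]{frkt}. The pointwise test asks that $\cS=\Omega$ for some choice of the fit, which is stronger than (b).

\begin{rmk}
The pointwise test is stated to be necessary for tightness in \cite[Theorem 4]{frkt} and again in \cite{rft}. The proof evaluates the conditional probability at points that may have probability zero, and the statement fails. Let $\bX$ be uniform on the eight points of $\{\pm1\}^4$ with $x_1x_2x_3x_4=-1$. On these points $\sum_ix_i=\pm2$, so we may set
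\[
P(Y=1\mid\bX)=\frac12+\frac{\theta}{4}\sum_{i=1}^4X_i,\qquad \frac12<\theta\le1 .
\]
This distribution is additive, so the bound is tight. The features are pairwise independent fair signs, so the fit $L_1$ is unique as a function on $\Omega$. However, $L_1(1,1,1,1)=\frac12+\theta>1$.
\end{rmk}

The next theorem shows that no other efficient test characterizes tightness, unless ${\rm P}={\rm NP}$.

\begin{thm}\label{thm:np}
Deciding from rational pairwise marginals whether the bound is tight is NP-hard. This remains true when all variables are binary, the features are pairwise independent, and $\cC$ is promised to be nonempty.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

\section{Minimum HGR correlation distribution: dimension-free tightness}
\label{sec:main}
To verify condition (b), we need some freedom to move within $\cC_\bX$. Call the feature marginals \emph{$(\delta,\alpha)$-regular}, for $0<\delta\le1$ and $0<\alpha\le1/2$, if there are $R\in\cC_\bX$ and a product distribution $u=u_1\otimes\cdots\otimes u_p$ such that
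\begin{equation}\label{eq:regular}
R(\bx)\ge\delta\,u(\bx)\ \text{ for all }\bx\in\Omega,\qquad u_i(k)\ge\alpha\ \text{ for all }i\text{ and }k\in\mathbb{X}_i .
\end{equation}
Pairwise independent features with all symbol probabilities at least $\alpha$ are $(1,\alpha)$-regular. The empirical marginals of an arbitrary data set with $m$-ary features become $(\delta,1/m)$-regular after mixing with the uniform marginals with weight $\delta$, as is done when pseudocounts are added. Regularity places no restriction on the $(X_i,Y)$ marginals.

\begin{thm}\label{thm:main}
Let $p$ and $K$ be arbitrary, and let the feature marginals be $(\delta,\alpha)$-regular. Put $\beta\triangleq\min_y\pi_y/(1-\pi_y)$. If
\begin{equation}\label{eq:threshold}
\clb\le\frac{\delta\alpha\beta}{36},
\end{equation}
and in particular if $(K-1)\rlb^2\le\delta\alpha\beta/36$, then
\[
\min_{P\in\cC}\rho_m(\bX,Y)=\rlb\qquad\text{and}\qquad\min_{P\in\cC}\chi^2(P)=\clb .
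\]
Both minima are attained by one distribution $P^*$, which satisfies $P^*(y\mid\bX)=L_y(\bX)$ almost surely.
\end{thm}

The proof uses two lemmas. The first is the usual separation argument, normalized so as to single out an extremal point. Unmarked norms are Euclidean.

\begin{lem}\label{lem:sep}
Let $R$ be a distribution on $\Omega$, let $\Lambda:\Omega\to\reals^d$, and let $r>0$. Put $\omega\triangleq\|\Lambda\|^2\,\ind(\|\Lambda\|>r)$. Suppose that no distribution supported on $\{\|\Lambda\|\le r\}$ has the pairwise marginals of $R$. Then there are a pairwise function $q$ and a point $\bx^*$ with $D\triangleq\|\Lambda(\bx^*)\|>r$ such that
\[
\E_R[q]<0,\qquad q\ge-\omega\ \text{ on }\Omega,\qquad q(\bx^*)=-D^2 .
\]
\end{lem}
\begin{proof}
Let $B=\{\|\Lambda\|\le r\}$. The vectors of pairwise marginals of distributions on $B$ form a compact convex set, which does not contain the vector of $R$. Strict separation gives a pairwise $q$ with $q\ge0$ on $B$ and $\E_R[q]<0$. (If $B$ is empty, take $q=-1$.) Since $q$ is negative somewhere outside $B$, the maximum of $-q/\|\Lambda\|^2$ over $\Omega\setminus B$ is positive. Let $\bx^*$ attain it, and divide $q$ by this maximum.
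\end{proof}

The second lemma removes the tails of an additive function while keeping every pairwise marginal fixed.

\begin{lem}\label{lem:flat}
Let $R$ and $u$ satisfy \eqref{eq:regular}. Let $\Lambda=\sum_if_i(x_i)$ with $f_i:\mathbb{X}_i\to\reals^d$, and put $\sigma^2=\E_R\|\Lambda\|^2$. Then some distribution with the pairwise marginals of $R$ is supported on
\[
\big\{\bx:\ \|\Lambda(\bx)\|\le6\sigma/\sqrt{\delta\alpha}\big\}.
\]
\end{lem}
\begin{proof}
If $\sigma=0$, take $R$ itself. Otherwise put $\tau=\sigma/\sqrt\delta$ and $r=6\tau/\sqrt\alpha$, and note that $\E_u\|\Lambda\|^2\le\tau^2$. Suppose that the claim fails, and take $q,\omega,\bx^*,D$ from Lemma~\ref{lem:sep}. Since $0\le R-\delta u\le R$ and $q\ge-\omega$,
\[
0>\E_R[q]\ge\delta\,\E_u[q]-\E_R[\omega]\ge\delta\,\E_u[q]-\sigma^2 .
\]
Thus $\E_u[q]<\tau^2$.

For $-\alpha\le t\le1$, let $\nu_t$ be the product distribution with marginals
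\[
\nu_{t,i}(k)=(1-t)u_i(k)+t\,\ind(k=x_i^*).
\]
These are nonnegative because $u_i(x_i^*)\ge\alpha$. Since $q$ is pairwise, $\varphi(t)\triangleq\E_{\nu_t}[q]$ is a polynomial of degree at most two. It satisfies
\begin{equation}\label{eq:phi}
\varphi(0)<\tau^2,\qquad\varphi(1)=-D^2,\qquad\varphi(t)\ge-\E_{\nu_t}[\omega].
\end{equation}
Choose
\[
a=\frac{r}{2D}<\frac12,\qquad b=\min\{a,\alpha\},\qquad w_+=\frac{b}{a+b},\qquad w_-=\frac{a}{a+b}.
\]
Lagrange interpolation at $-b,0,a$ gives
\[
ab\,\varphi(1)=(1+b)w_+\varphi(a)+(1-a)w_-\varphi(-b)-(1-a)(1+b)\varphi(0).
\]
Here $0<(1-a)(1+b)\le1$ and $1+b\le3/2$. So \eqref{eq:phi} yields
\begin{equation}\label{eq:interp}
abD^2\le\tau^2+\frac32\Big(w_+\E_{\nu_a}[\omega]+w_-\E_{\nu_{-b}}[\omega]\Big).
\end{equation}

We now bound the right side. The mean of $\Lambda$ under $\nu_t$ is $\mu_t=(1-t)\E_u[\Lambda]+t\Lambda(\bx^*)$. For $t\in\{a,-b\}$, using $\alpha\le1/2$,
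\[
\|\mu_t\|\le\frac32\tau+\frac r2\le\Big(\frac{1}{4\sqrt2}+\frac12\Big)r\le0.68\,r .
\]
Wherever $\|\Lambda\|>r$, we therefore have $\|\Lambda-\mu_t\|\ge0.32\|\Lambda\|$. Hence $\omega\le10\|\Lambda-\mu_t\|^2$ on all of $\Omega$. By independence,
\[
V(t)\triangleq\E_{\nu_t}\|\Lambda-\mu_t\|^2=\sum_i\Big(\E_{\nu_{t,i}}\|f_i\|^2-\|\E_{\nu_{t,i}}f_i\|^2\Big),
\]
which is concave in $t$. Since $w_+a-w_-b=0$, we get $w_+V(a)+w_-V(-b)\le V(0)\le\tau^2$. The right side of \eqref{eq:interp} is thus at most $16\tau^2$. Its left side is
\[
abD^2=\min\Big\{\frac{r^2}{4},\frac{\alpha rD}{2}\Big\}\ge\frac{\alpha r^2}{2}=18\tau^2,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:flat} to the vector $\Lambda$ with coordinates $\Lambda_y=(L_y-\pi_y)/\sqrt{\pi_y}$, for which $\sigma^2=\clb$. By \eqref{eq:threshold}, some $R'\in\cC_\bX$ is supported on $\{\|\Lambda\|^2\le\beta\}$. Since $\sum_yL_y=1$, the vector $\Lambda(\bx)$ is orthogonal to the unit vector $(\sqrt{\pi_y})_y$. It follows that $\Lambda_y^2\le(1-\pi_y)\|\Lambda\|^2$. On the support of $R'$ we obtain
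\[
(L_y-\pi_y)^2\le\pi_y(1-\pi_y)\beta\le\pi_y^2,
\]
so $L_y\ge0$ for every $y$. Theorem~\ref{thm:criterion} finishes the proof.
\end{proof}

The threshold \eqref{eq:threshold} has the right order in $\delta$, $\alpha$ and $\beta$ simultaneously.

\begin{thm}\label{thm:sharp}
Let $p\ge2$, $0<\delta\le1$, $0<\alpha<1/2$, $0<\pi\le1/2$ and $\kappa>1$. There is a nonempty class $\cC$ with $(\delta,\alpha)$-regular feature marginals and a binary target with $P(Y=1)=\pi$, such that $\clb=\rlb^2\le\kappa\,\delta\alpha\beta$ and the bound is not tight.
\end{thm}
\begin{proof}
Use features in $\{0,1\}$. With probability $\delta$ let $X_1,X_2$ be independent Bernoulli$(\alpha)$ variables, and otherwise let both be $0$. Call this law $R_{12}$. Let the other features be Bernoulli$(\alpha)$, independent of each other and of $(X_1,X_2,Y)$. Then \eqref{eq:regular} holds. Put $s=\delta\alpha<1/2$ and
\[
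\ell_c(\bx)=\pi-c\,(x_1+x_2-2s),\qquad c_0=\frac{\pi}{2(1-s)}.
\]
For $x_1+x_2=2,1,0$, the function $\ell_{c_0}$ takes the values $0,c_0,2c_0$, and $2c_0<1$. For $c>c_0$ we have $\ell_c(1,1)<0$. Define
\begin{equation}\label{eq:example}
P(Y=1\mid\bx)=\ell_c(\bx)+\eta\,\frac{(-1)^{x_1+x_2}}{R_{12}(x_1,x_2)},\qquad\eta=-\ell_c(1,1)R_{12}(1,1).
\end{equation}
This equals $0$ on the cell $x_1=x_2=1$. As $c\downarrow c_0$ we have $\eta\to0$, so for $c$ close to $c_0$ it lies in $(0,1)$ on the other three cells. The last term of \eqref{eq:example} is orthogonal to every additive function. Hence $P(Y=1)=\pi$ and $L_1=\ell_c$. The cell $x_1=x_2=1$ lies outside $\cS$ and has positive probability under every member of $\cC_\bX$. By Theorem~\ref{thm:criterion}, the bound is not tight.

Finally,
\[
\Var(X_1+X_2)=2s(1+\alpha-2s)\le2s\big(\tfrac32-2s\big)\le4s(1-s)^2 .
\]
So $\rlb^2=c^2\Var(X_1+X_2)/(\pi(1-\pi))\le(c/c_0)^2\delta\alpha\beta$, and it suffices to take $c$ close to $c_0$.
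\end{proof}

We now return to the setting of \cite[Theorem 5]{frkt}, where $\Omega=\{1,\ldots,m\}^p$ and $Y\in\{0,1\}$. Let $U$ be the uniform distribution on $\Omega\times\{0,1\}$, and let $\cC(P)$ be the class with the pairwise marginals of $P$. A perturbation of $U$ of size $2/m^2$ can empty a cell of a pair of features, and then \eqref{eq:regular} fails for every $\delta>0$. Tightness nevertheless persists up to distance of order $1/m$.

\begin{thm}\label{thm:radius}
For all $m\ge2$ and $p\ge1$, if
\[
\|P-U\|_1\le\frac{1}{1000\,m},
\]
then $\cC(P)$ contains an additive distribution and the bound is tight. For all $m\ge3$ and $p\ge2$, there is a $P$ with $\|P-U\|_1<2/m$ for which the bound is not tight.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

We close with three remarks.

\begin{rmk}
The pointwise test cannot give a radius independent of $p$. Let $\bX$ be uniform on $\{\pm1\}^p$ and let $\E[2Y-1\mid\bX]=\theta\operatorname{sign}(\sum_iX_i)$ with $0<\theta\le1$. Then $\|P-U\|_1=\theta$, while $\max(2L_1-1)=\theta\,\E|\sum_iX_i|\ge\theta\sqrt{p/3}$. The test therefore fails as soon as $\theta>\sqrt{3/p}$.
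\end{rmk}

\begin{rmk}
The tight set, shown in \cite{frkt} to have positive Lebesgue measure, fills almost all of the simplex when $p$ is large. Let $P$ be uniformly distributed on the simplex with $N=2m^p$ atoms. Let $g$ be the projection in $L^2(U)$ of $P/U$ onto the pairwise functions of $(\bX,Y)$, a space of dimension $d\le(p+1)^2m^2$. Since $\Var(\E_Pf)=\Var_U(f)/(N+1)$ for each fixed $f$, we have $\E\|g-1\|_{L^2(U)}^2\le d/N$. The space is invariant under relabelings of the alphabets, which act transitively on the atoms. The squares of an orthonormal basis therefore sum to $d$ at every point, and $\|g-1\|_\infty^2\le d\|g-1\|_{L^2(U)}^2$. If $\|g-1\|_\infty\le1/(1000m)$, then $gU$ is a member of $\cC(P)$ to which Theorem~\ref{thm:radius} applies. By Markov's inequality, the bound is tight with probability at least $1-10^6(p+1)^4m^{6-p}$.
\end{rmk}

\begin{rmk}
Under Theorem~\ref{thm:main} or Theorem~\ref{thm:radius}, least squares gives both the minimum HGR correlation and the conditional distribution $P^*(y\mid\bx)$ on the support of a minimizer. The feature distribution of that minimizer is only shown to exist. For $K>2$, we do not know whether $\clb$ can be replaced by a universal multiple of $\rlb^2$ in \eqref{eq:threshold}.
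\end{rmk}

\begin{thebibliography}{99}
\bibitem{hirschfeld} H.~O. Hirschfeld, ``A connection between correlation and contingency,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~31, 1935.
\bibitem{gebelein} H.~Gebelein, ``Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung,'' \emph{Z. Angew. Math. Mech.}, vol.~21, 1941.
\bibitem{renyi} A.~R\'enyi, ``On measures of dependence,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, 1959.
\bibitem{frkt} F.~Farnia, M.~Razaviyayn, S.~Kannan, and D.~Tse, ``Minimum HGR correlation principle: From marginals to joint distribution,'' arXiv:1504.06010, 2015.
\bibitem{gt} A.~Globerson and N.~Tishby, ``The minimum information principle for discriminative learning,'' in \emph{Proc. UAI}, 2004.
\bibitem{rft} M.~Razaviyayn, F.~Farnia, and D.~Tse, ``Discrete R\'enyi classifiers,'' in \emph{Proc. NIPS}, 2015, arXiv:1511.01764.
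\bibitem{ft} F.~Farnia and D.~Tse, ``A minimax approach to supervised learning,'' in \emph{Proc. NIPS}, 2016, arXiv:1606.02206.
\bibitem{ah} P.~Austrin and J.~H{\aa}stad, ``Randomly supported independence and resistance,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{bgp} I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled, ``On $k$-wise independent distributions and Boolean functions,'' arXiv:1201.3261, 2012.
\bibitem{karp} R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}, Plenum, 1972.
\bibitem{odonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{mp} M.~Minsky and S.~Papert, \emph{Perceptrons}, MIT Press, 1969.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:np}}
We reduce from {\sc Partition}, which is NP-complete \cite{karp}: given positive integers $a_1,\ldots,a_n$ with $n\ge2$, decide whether $\sum_ia_is_i=0$ for some $s\in\{\pm1\}^n$.

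Put $w=1/n^2$. Take independent features $X_0,X_1,\ldots,X_n$, where $X_0$ is Bernoulli$(w)$ and the others are fair signs. Define
\[
Z=\frac{\sum_{i=1}^na_iX_i}{2\sum_{i=1}^na_i},\qquad\E[2Y-1\mid\bX]=X_0+(1-X_0)\frac{Z}{1-w}.
\]
Since $|Z|\le1/2$, this specifies a distribution. Its pairwise marginals are rational and computable in polynomial time. We have $\E[2Y-1\mid X_0]=X_0$ and $\E[2Y-1\mid X_i]=w+\E[Z\mid X_i]$ for $i\ge1$. By independence, $2L_1-1=X_0+Z$, and so
\[
\cS=\{X_0=0\}\cup\{Z\le0\}.
\]

Suppose that $R\in\cC_\bX$ is supported on $\cS$. The pairwise marginals force $\E_R[Z\mid X_0=1]=0$. Hence $Z=0$ almost surely on the event $X_0=1$, which has positive probability, and the instance has a solution.

Conversely, let $s$ be a solution, and keep $X_0$ Bernoulli$(w)$. Given $X_0=1$, let $(X_1,\ldots,X_n)$ equal $s$ or $-s$ with equal probability. Given $X_0=0$, let it have density
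\[
1-\frac{w}{1-w}\sum_{1\le i<j\le n}s_is_jx_ix_j
\]
with respect to the uniform distribution. This is nonnegative because $\binom n2\le n^2-1$. For $i\ge1$ we have $\E[X_i\mid X_0]=0$, and for $1\le i<j$ we have $\E[X_iX_j]=ws_is_j-ws_is_j=0$. This distribution thus belongs to $\cC_\bX$, and it is supported on $\cS$. By Theorem~\ref{thm:criterion}, the bound is tight exactly when the instance has a solution. \qed

\subsection{Proof of Theorem~\ref{thm:radius}}
For the second claim, let $\bX$ be uniform. Apply \eqref{eq:example} to the indicators $A_i=\ind(X_i=1)$, $i=1,2$, with $\delta=1$, $\alpha=1/m$ and $\pi=1/2$. The last term of \eqref{eq:example} has conditional mean zero given any one feature. So the bound is not tight, as in the proof of Theorem~\ref{thm:sharp}. As $c\downarrow c_0=1/(4(1-\alpha))$,
\[
\|P-U\|_1\longrightarrow2c_0\,\E|A_1+A_2-2\alpha|=2c_0\cdot4\alpha(1-\alpha)^2=2\alpha(1-\alpha)<\frac2m .
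\]

For the first claim, put $\epsilon=1/(1000m)$, $R=P_\bX$ and $\Lambda=2L_1-1$, so that $\cS=\{|\Lambda|\le1\}$. Let $u$ be uniform on $\Omega$ and let $h=\min\{1,R/u\}$. Then
\begin{equation}\label{eq:basic}
hu\le R,\qquad\E_u[1-h]\le\frac\epsilon2,\qquad\E_R[\Lambda^2]\le\sum_\bx|P(\bx,1)-P(\bx,0)|\le\epsilon .
\end{equation}
The last estimate holds because $\Lambda$ is a projection of $\E[2Y-1\mid\bX]$, which takes values in $[-1,1]$. We will interpolate as in Lemma~\ref{lem:flat}, but on random subcubes that nearly avoid the missing mass $(1-h)u$.

\medskip\noindent\emph{Step 1: the size of $\Lambda$ under $u$.}
Write $\Lambda=\mu+\sum_if_i$ with $\E_u[f_i]=0$. Put $v_i=\E_u[f_i^2]$ and $v=\sum_iv_i$. Since $\max f_i^2\le mv_i$, we have $\E_u[(\sum_if_i)^4]\le(m+3)v^2\le3mv^2$. Therefore $\E_u[\Lambda^4]\le8(\mu^4+3mv^2)\le24m\,\E_u[\Lambda^2]^2$. By the Cauchy-Schwarz inequality and \eqref{eq:basic},
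\[
\E_u[(1-h)\Lambda^2]\le\sqrt{12m\epsilon}\;\E_u[\Lambda^2]\le\tfrac12\E_u[\Lambda^2].
\]
Hence $\mu^2+v=\E_u[\Lambda^2]\le2\E_u[h\Lambda^2]\le2\epsilon$. In particular, $|\mu|\le1/8$.

Suppose that condition (b) of Theorem~\ref{thm:criterion} fails. Take $q,\omega,\bx^*$ and $D>1$ from Lemma~\ref{lem:sep} with $r=1$. Since $|q|\le q+2\omega$,
\begin{equation}\label{eq:hq}
\E_u[h|q|]\le\E_R|q|\le2\epsilon .
\end{equation}

\medskip\noindent\emph{Step 2: random subcubes.}
For each $i$, draw a symbol $z_i$ uniformly from those other than $x_i^*$, and an index $J_i$ uniformly from $\{1,\ldots,m\}$, all independently. Write $\E_\circ$ for expectation over these draws. For $b\in[0,1]^m$, let $\nu_b$ be the product distribution in which $X_i=x_i^*$ with probability $b_{J_i}$ and $X_i=z_i$ otherwise. Define
\[
F(b)=\E_{\nu_b}[q],\qquad W(b)=\E_{\nu_b}[\omega].
\]
For every outcome of the draws, $F$ is a polynomial in $b$ of total degree at most two, which we extend to $\reals^m$. Also $F\ge-W$ on $[0,1]^m$, and $F(\one)=-D^2$, where $\one$ is the all-ones vector.

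Put $|b|=\sum_jb_j$ and $s=(m-1)/(4D)$. We claim that for $b\in[0,1]^m$,
\begin{equation}\label{eq:W}
\E_\circ[W(b)]\le8\epsilon\max\{|b|,2\}\qquad\text{whenever }\big||b|-1\big|\le s .
\end{equation}
Indeed, $\E_\circ[\nu_b]$ is the product distribution with marginals $(1-t)u_i(k)+t\,\ind(k=x_i^*)$, where $t=(|b|-1)/(m-1)$. Since $|t|\le1/(4D)$, the mean $\mu'$ of $\Lambda$ under it satisfies $|\mu'|\le\frac54|\mu|+\frac14\le\frac12$. Hence $\omega\le4(\Lambda-\mu')^2$. Each marginal has density at most $\max\{|b|,2\}$ with respect to $u_i$. So the variance of $\Lambda$ is at most $\max\{|b|,2\}\,v$, and \eqref{eq:W} follows from $v\le2\epsilon$.

\medskip\noindent\emph{Step 3: a good event.}
Let $e_1,\ldots,e_m$ be the standard basis of $\reals^m$, and put $c_j=(e_j+e_{j+1})/2$, with indices modulo $m$. Let $\mathcal{B}$ consist of all the $e_j$ and $c_j$. For $b\in\mathcal{B}$ we have $\E_\circ[\nu_b]=u$. Let $G$ be the event that $\E_{\nu_b}[1-h]\le1/324$ for all $b\in\mathcal{B}$. By Markov's inequality and \eqref{eq:basic}, $G$ fails with probability at most $2m\cdot324\cdot\epsilon/2<1/2$.

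For $b\in\mathcal{B}$, the distribution $\nu_b$ is uniform on a Boolean cube, possibly a single point, on which $q$ has degree at most two. Bonami's lemma \cite[Section 9.1]{odonnell} states that such a function satisfies $\|q\|_4\le3\|q\|_2$, with norms taken under $\nu_b$. H\"older's inequality $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$ then gives $\|q\|_2\le9\|q\|_1$. On $G$ it follows that
\[
\E_{\nu_b}[(1-h)|q|]\le\tfrac1{18}\|q\|_2\le\tfrac12\|q\|_1,
\]
so $|F(b)|\le\|q\|_1\le2\E_{\nu_b}[h|q|]$. With \eqref{eq:hq}, this gives
\begin{equation}\label{eq:F}
\E_\circ\big[\ind(G)\,|F(b)|\big]\le4\epsilon\qquad\text{for all }b\in\mathcal{B}.
\end{equation}
It remains to write $F(\one)$ as a linear combination of values of $F$, with \eqref{eq:W} controlling the positive coefficients and \eqref{eq:F} the negative ones.

\medskip\noindent\emph{Step 4: the case $s\ge1$.}
Here $m-1\ge4D>4$, so $m\ge6$. Put $k=1+\lfloor s\rfloor$, so that $2\le k<m$ and $k-1\ge s/2$. Following the symmetrization of \cite{mp}, let $H(\ell)$ be the average of $F$ over the vectors in $\{0,1\}^m$ with $\ell$ ones. The averages of $b_j$ and $b_j^2$ are $\ell/m$, and the average of $b_jb_{j'}$ for $j\ne j'$ is $\ell(\ell-1)/(m(m-1))$. Thus $H$ is a polynomial of degree at most two. Interpolating at $0,1,k$,
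\[
-D^2=H(m)=\frac{(m-1)(m-k)}{k}H(0)-\frac{m(m-k)}{k-1}H(1)+\frac{m(m-1)}{k(k-1)}H(k).
\]
Multiply by $-\ind(G)$ and take expectations. Use $F\ge-W$ and \eqref{eq:W} for $H(0)$ and $H(k)$, and \eqref{eq:F} for $H(1)$. We obtain
\[
\frac{D^2}{2}\le\frac{m^2}{k-1}(16+4+8)\epsilon\le\frac{224\,m^2\epsilon}{m-1}\,D\le0.27\,D,
\]
which contradicts $D>1$.

\medskip\noindent\emph{Step 5: the case $s<1$.}
Put $n=4D>4$, so that $m=1+ns<5D$. Let $g(\lambda)=\frac1m\sum_jF(\lambda c_j)$, a polynomial of degree at most two. Since $\sum_jc_j=\one$,
\[
F(\one)=g(m)+m^2\big(F(\one/m)-g(1)\big),
\]
as one checks separately for the constant, linear and quadratic parts of $F$. Interpolating $g(m)=g(1+ns)$ at $1-s,1,1+s$ gives
\[
-D^2=\frac{n(n+1)}2\,g(1+s)+\frac{n(n-1)}2\,g(1-s)+m^2F(\one/m)-(n^2+m^2-1)\,g(1).
\]
The vectors $(1\pm s)c_j$ and $\one/m$ lie in $[0,1]^m$, and \eqref{eq:W} bounds $\E_\circ[W]$ by $16\epsilon$ at each of them. Multiply by $-\ind(G)$, take expectations, and use \eqref{eq:F} for $g(1)$. Since $\epsilon\le1/2000$,
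\[
\frac{D^2}{2}\le(16+4)\epsilon\,(n^2+m^2)\le820\,\epsilon D^2\le0.41\,D^2,
\]
again a contradiction. Hence condition (b) of Theorem~\ref{thm:criterion} holds, and the first claim follows. \qed

\end{document}
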